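# On the Undecidability of Coordination in the Lambek Calculus with Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorial grammar treats coordination by a rule that gives $A\ conj\ A$ the type $A$, provided that no conjunct contains an undischarged hypothesis. We show that this rule makes derivability undecidable in the associative Lambek calculus with product and nonempty antecedents. Two adjacent coordinations suffice, one of them with only two conjuncts. The reason is a fact about the pure calculus: no algorithm decides whether some type lies above given types $A_1,\dots,A_n$ and below given types $C_1,C_2$. The result extends to the calculus with product layered over feature logic. The product-free case remains open.

## 1 Background

Dörre and Manandhar [6] layer the Lambek calculus over a constraint logic. Their system is decidable whenever entailment in the base logic is, and its grammars are context-free. Their main linguistic evidence is Bayer and Johnson's analysis [2] of *double coordinations*, in which a coordinated functor meets a coordinated argument, as in \**Kim grew and remained wealthy and a Republican*. That analysis uses the rule

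$$\frac{A\quad conj\quad A}{A}\ co\qquad\text{(no undischarged hypothesis in a conjunct),}$$

which the theorems of [6] do not cover. Bayer and Johnson end their paper by observing that the available terminating proof procedures do not handle this rule, and that its computational properties are largely unexplored. The difficulty is that the common type $A$ need not occur in the input. It has to be found.

Two lines of earlier work come close to the question. Pentus [13] showed that types have a common upper bound exactly when their images in the free group agree. This decides whether phrases can be coordinated at all, but not whether the result fits its context. Alternatively, one can give *and* the second-order type $\forall X.(X\backslash X)/X$. Emms gave a decision procedure for a class of polymorphic grammars [7] and proved the full second-order calculus undecidable [8]. Moot [12], discussing this type, records as open how such quantifiers can be added without losing decidability.

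We show that undecidability arises from $co$ alone, once product is present. No quantifiers, additives or structural rules are needed. The proof has two parts. First, a single unknown type with finitely many bounds can be forced to contain a solution of a *cyclic* system of inequalities. Second, a counter machine yields such a system, which is solvable exactly when the machine halts.

Section 2 states the results. Sections 3 and 4 give the two parts of the proof, with the longer verifications deferred to the appendix. Section 5 treats subtyping and the limits of the method.

## 2 Double Coordinations

### 2.1 Syntax and Gentzen calculi

Types are built from atoms with $/$, $\backslash$ and $\cdot$. A type is *simple* if it is not a product. The calculus $\mathsf L$ [9] has nonempty antecedents, atomic axioms $p\Rightarrow p$, the rules

$$\frac{\Theta\Rightarrow B\quad \Gamma,A,\Delta\Rightarrow C}{\Gamma,A/B,\Theta,\Delta\Rightarrow C}\,/L\qquad \frac{\Gamma,B\Rightarrow A}{\Gamma\Rightarrow A/B}\,/R\qquad \frac{\Gamma,A,B,\Delta\Rightarrow C}{\Gamma,A\cdot B,\Delta\Rightarrow C}\,{\cdot}L\qquad \frac{\Gamma\Rightarrow A\quad\Delta\Rightarrow B}{\Gamma,\Delta\Rightarrow A\cdot B}\,{\cdot}R$$

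and the mirror images $\backslash L$ and $\backslash R$. We call $\Theta$ the *argument* of $A/B$. As a tool we also use $\mathsf L_1$ [10], which allows empty antecedents and has a unit $1$.

Cut is admissible in both calculi, and all derivations we inspect are cut-free. We write $\Rightarrow$ and $\Rightarrow_1$ for derivability in $\mathsf L$ and $\mathsf L_1$. For a set $\mathcal A$, the notation $\mathcal A\Rightarrow W$ means that $A\Rightarrow W$ for all $A\in\mathcal A$.

**Definition 1** *A string of types and symbols $conj$ may be rewritten in two ways:*

1. *a $conj$-free factor $\Gamma$ is replaced by $A$, if $\Gamma\Rightarrow A$;*
2. *a factor $A\ conj\ A$ is replaced by $A$.*

*We write $\sigma\vdash A$ if $\sigma$ can be rewritten to $A$.*

The symbol $conj$ is not a type, so conjuncts always stand for stretches of the given string. This is the side condition of $co$.

### 2.2 Some properties of the calculi

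Give each type a *word* in atoms and their formal inverses, without cancellation:

$$[p]=p,\quad [1]=\text{empty},\quad [A\cdot B]=[A][B],\quad [A/B]=[A][B]^{-1},\quad [B\backslash A]=[B]^{-1}[A].$$

The *$p$-count* of a type is the exponent sum of $p$ in its word. The axioms of a derivation of $\Gamma\Rightarrow_1 C$ *link* the letters of $[\Gamma][C]^{-1}$ in inverse pairs. To *erase* atom occurrences is to replace them by $1$. A type whose atoms are all erased is equivalent to $1$.

The following facts are familiar: (a) is van Benthem's count invariant [3], (c) is a variable-sharing argument as in relevance logic [1], and (d) is the planarity of proof nets [14].

**Lemma 2**

*(a) The two sides of a derivable sequent have equal $p$-counts.*

*(b) In $\mathsf L$, a simple type derives only simple types, and a division derives no atom.*

*(c) If $A\Rightarrow X\Rightarrow C$, then every atom of $X$ occurs in $A$ or $C$.*

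*(d) Links do not cross. Erasing both ends of any set of links leaves a sequent derivable in $\mathsf L_1$.*

PROOF. Parts (a) and (d) follow by induction on derivations, and (b) by inspecting the last rule. For (c), interpret types as subsets of $(\mathbb Z,+)$. The sets $\emptyset,\{0\},\mathbb Z$ are closed under product and residuals, and a result is $\{0\}$ exactly when both operands are. Give the atoms of $A$ and $C$ the value $\{0\}$ and all others the value $\emptyset$. Then $X$ has value $\{0\}$, and so do all its atoms. □

### 2.3 Interpolants

An *interpolant* for $(A_1,\dots,A_n;C_1,C_2)$ is a type $X$ with $A_i\Rightarrow X\Rightarrow C_j$ for all $i,j$.

**Theorem 3 (Interpolation)** *It is undecidable whether given types $(A_1,\dots,A_n;C_1,C_2)$ have an interpolant in $\mathsf L$. This holds even if all $A_i$ are simple and some atom $g$ has count $1$ in all the given types.*

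**Theorem 4 (Coordination)** *The relation $\vdash$ of Definition 1 is undecidable, already for claims of the form*

$$A_1\ conj\ \cdots\ conj\ A_n\quad C_1\backslash s\ \ conj\ \ C_2\backslash s\ \vdash\ s.\tag{1}$$

Both problems are recursively enumerable, and our reduction shows them to be $\Sigma^0_1$-complete. Theorem 4 follows from Theorem 3 by the next lemma.

**Lemma 5** *Under the two additional conditions of Theorem 3, and for a new atom $s$, claim (1) holds iff there is an interpolant.*

PROOF. Given an interpolant $X$, use $X$ and $X\backslash s$ for the two coordinations.

Conversely, assume (1). Types obtained from the $A_i$ alone have $(g,s)$-counts $(1,0)$, and those obtained from the $C_j\backslash s$ alone have counts $(-1,1)$. A type that replaces the two neighbours at the border has counts $(0,1)$ and cannot be coordinated with either kind. So this replacement happens only when no $conj$ is left. Hence there are $X,X'$ with

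$$A_i\Rightarrow X\ \text{ for all } i,\qquad C_j\backslash s\Rightarrow X'\ \text{ for } j=1,2,\qquad X,X'\Rightarrow s.$$

Both are simple. Choose them, and the last derivation, so that the principal formula of its final rule is as small as possible.

Suppose $X=Z/V$ is principal. Then $X'\Rightarrow V$, so $V$ is simple with $s$-count $1$, and $A_i,V\Rightarrow s$ for every $i$. Here $A_i$ cannot be principal, since it does not contain $s$. Thus $V=V_1\backslash V_2$ with $V_2\Rightarrow s$ and $A_i\Rightarrow V_1$ for all $i$. The pair $V_1,V$ contradicts minimality.

So $X'=V\backslash Z$ is principal. Then $X\Rightarrow V$, and $V,C_j\backslash s\Rightarrow s$ for both $j$. For each $j$, either $V\Rightarrow C_j$, or $V=V_2/V_1$ with $C_j\backslash s\Rightarrow V_1$ and $V_2\Rightarrow s$. In the first case $V$ does not contain $s$, by Lemma 2(c), and in the second it does. So the same case holds for both $j$. In the second case the pair $V,V_1$ contradicts minimality. Therefore $V$ is an interpolant. □

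## 3 From interpolants to cyclic systems

### 3.1 Selections

We first split one unknown into several.

**Definition 6** *A* component *consists of a finite nonempty set $\mathcal A$ of simple types, its* alternatives, *and a type $U$, its* bound. *A* selection *for a sequence of components $(\mathcal A_k,U_k)_{k=1}^m$ is a string $W_1,\dots,W_m$ with $\mathcal A_k\Rightarrow W_k\Rightarrow U_k$ for all $k$.*

**Lemma 7** *From a sequence of components and a type $G$ one can compute an interpolation problem, satisfying the additional conditions of Theorem 3, such that:*

*(a) if some selection derives $G$ in $\mathsf L$, there is an interpolant;*

*(b) if there is an interpolant, some selection derives $G$ in $\mathsf L_1$.*

(The proof is in the appendix.)

### 3.2 Networks

A *pseudo-unit* is a type $A/A$ or $A\backslash A$. In $\mathsf L_1$ it follows from $1$, so it can be deleted from an antecedent.

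**Definition 8** *A* network *is a finite directed graph with at least one edge, whose nodes are divided into* left *and* right *nodes, and whose edges join nodes of different kinds.*

*Each node $i$ carries types $K_i,U_i,M_i$ and pseudo-units $e_i,e_i'$. It may also carry types $S_i,T_i$ and a sequence $O_i$ of components. If $O_i$ is present, exactly one edge $j\to i$ enters $i$, and $T_i,S_j$ are absent. The network as a whole carries a type $U$ and pseudo-units $e,e'$.*

Each node has an unknown type $Y_i$. Inside a sequent, $O_i$ stands for a selection for $O_i$. An edge $j\to i$ into a left node has the *inequality* and the *output*

$$O_i,\ T_i\backslash Y_j\ \Rightarrow\ Y_i\cdot S_j,\qquad\qquad (M_i/S_i)\cdot Y_i\cdot M_j,\tag{2}$$

where absent data are dropped together with their connective. An edge into a right node has the mirror images.

A *solution with goal $G$* consists of types $Y_i$ and selections for the $O_i$ such that, in $\mathsf L$, all edge inequalities hold, all outputs derive $G$, and

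$$K_i\Rightarrow Y_i\Rightarrow U_i,\qquad e_i,Y_i\Rightarrow Y_i,\qquad Y_i,e_i'\Rightarrow Y_i,\qquad e,G,e'\Rightarrow G\Rightarrow U.$$

**Lemma 9 (Network Lemma)** *From a network $\mathcal N$ one can compute a sequence of components $\Sigma(\mathcal N)$, using some new* private *atoms, with the following properties.*

*(a) If $\mathcal N$ has a solution with goal $G$, some selection for $\Sigma(\mathcal N)$ derives $G$ in $\mathsf L$.*

*(b) Suppose $\Gamma,\overline W,\Delta\Rightarrow_1G'$, where $\overline W$ is a selection for $\Sigma(\mathcal N)$ and $\Gamma,\Delta,G'$ contain no private atom. Then there are selections for the $O_i$ and $\mathsf L_1$-types $Y_i$, each built from atoms of $K_i$ and $U_i$, such that:*

- *$K_i\Rightarrow_1Y_i$ for every node;*
- *all edge inequalities hold in $\mathsf L_1$;*
- *$\Gamma,R,\Delta\Rightarrow_1G'$ for every output $R$.*

(The proof is in the appendix.)

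In the construction, each node contributes a component that receives a phrase and hands it on. A central component has one alternative per edge, and that alternative feeds one node into another. No single choice of alternatives contains a cycle. The cycles arise because one selection must serve all choices.

## 4 Simulating a counter machine

### 4.1 An arithmetical problem

We use a coding in the style of Conway [5]. It is undecidable whether a two-counter machine started with empty counters halts [11]. Given such a machine, add a new state $ok$ and number all states $1,\dots,\nu-1$. Write $\langle n,i\rangle=\nu n+i$ for $0\le i<\nu$. For $n\ge1$ define $\varphi\langle n,i\rangle$ as follows.

- If $i=0$, $7\mid n$ and $\gcd(n,6)=1$, it is $\langle n/7,\mathit{start}\rangle$.
- If $i$ is a non-halting machine state and $7\mid n$, execute its instruction on the exponents of $2$ and $3$ in $n/7$. The value is the resulting number paired with the next state.
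- If $i=\mathit{halt}$, it is $\langle\lfloor n/7\rfloor,\mathit{halt}\rangle$.
- In all other cases it is $\langle\lfloor n/7\rfloor,ok\rangle$.

Call $\langle0,i\rangle$ *true* unless $i=\mathit{halt}$, and call $z\ge\nu$ true iff $\varphi(z)$ is true. This is a decidable predicate, since $\varphi$ replaces $n$ by some $n'\le3n/7$. The exponent of $7$ bounds the length of the simulated run. Hence

$$\text{the machine halts}\iff\text{some multiple of }\nu\text{ is false.}\tag{3}$$

Put $z_0=42\nu$, and let $\beta$ range over $z_0\le\beta<2z_0$. Each $\beta$ has a positive multiple $\alpha_\beta\le18\nu$ of $\nu$ such that $\varphi(\beta+kz_0)=\varphi(\beta)+k\alpha_\beta$ for all $k\ge0$. No value of $\varphi$ is a multiple of $\nu$.

Choose $\mu_\beta:\mathbb N\to\mathbb N$, positive exactly on the multiples of $\nu$ and of period $\alpha_\beta$ from $\varphi(\beta)$ on, such that

$$z+\sum_{z'<z}\mu_\beta(z')=\beta+kz_0\qquad\text{whenever }z=\varphi(\beta+kz_0).\tag{4}$$

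To see that this is possible, let $\beta=\langle n,i\rangle$ and $\varphi(\beta)=\langle n',j\rangle$. We must first distribute $\beta-\varphi(\beta)\ge n-n'\ge n'+1$ among $n'+1$ multiples of $\nu$. In each later period we must distribute $z_0-\alpha_\beta\ge24\nu$ among at least one and at most $18$ multiples.

Let $c$ be the largest value of any $\mu_\beta$, and put $H=6c+5$.

### 4.2 Paths as types

A *window* is a pair $(a,b)\in\{0,\dots,H\}^2$. We allow $a>b$, and write $(a,b)\sqsubseteq(a',b')$ if $a'\le a$ and $b\le b'$. A *path* is a sequence of windows in which each step changes one coordinate by $1$. Unless described otherwise, moves between named windows follow a shortest path.

Fix atoms $\lambda,\rho$, the left and right *tokens*, and a type $E$, the *core*. A finite path $w$ determines a type $w[E]$. If $w$ has no steps, this is $E$. Otherwise it is given by the first step and the rest $w'$:

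| first step | lowers $a$ | raises $a$ | raises $b$ | lowers $b$ |
|---|---|---|---|---|
| $w[E]$ | $\lambda\backslash w'[E]$ | $\lambda\cdot w'[E]$ | $w'[E]/\rho$ | $w'[E]\cdot\rho$ |

Thus $w[E]$ is a process that takes and releases tokens on both sides, much as in the reading of linear formulae as sessions [4].

A *schedule* of $w_1,\dots,w_k$ in $v$ is an interleaving of initial parts of these paths such that at all times

$$a_v\le a_{w_1},\qquad b_{w_i}\le a_{w_{i+1}}\ \ (i<k),\qquad b_{w_k}\le b_v,$$

with equalities at the start. The two coordinates in each inequality must use the same token. A schedule is *complete* if it exhausts all the paths.

Fix distinct atoms $t_\varepsilon,p_\varepsilon,p'_\varepsilon$ for $\varepsilon\in\{0,1\}$. We always write $\delta$ for $1-\varepsilon$.

**Lemma 10**

*(a) Suppose there is a complete schedule of $w_1,\dots,w_k$ in $v$, all paths end at $(0,0)$, and $E_1,\dots,E_k\Rightarrow E$. Then $w_1[E_1],\dots,w_k[E_k]\Rightarrow v[E]$. If a schedule merely exhausts $v$, then for any $E_1,\dots,E_k$ this sequent holds in $\mathsf L_1$ for some $E$.*

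*(b) Let $w,v$ start at $(0,0)$ and have both tokens $t_\varepsilon$. If $w[p_\varepsilon\cdot p'_\varepsilon]\Rightarrow_1v[E]$, some schedule of $w$ in $v$ exhausts one of them.*

*(c) Let $P,Q,v$ start at $(0,0)$ and have tokens $(t_\delta,t_\varepsilon)$, $(t_\varepsilon,t_\delta)$, $(t_\delta,t_\delta)$. Let $E_1,E_2$ have $(p_\delta,p'_\delta)$-counts $(1,0)$ and $(0,1)$, and let $Y$ contain none of $t_\delta,p_\delta,p'_\delta$. Suppose*
$$P[E_1],\,Y,\,Q[E_2]\Rightarrow_1v[E].$$
*Then there is an interleaving of initial parts of $P,Q,v$, exhausting one of them, in which $(a_P,b_Q)\sqsubseteq(a_v,b_v)$ at all times. Moreover $Y\Rightarrow_1w[E']$ for some $E'$, where $w$ is the path traced by $(b_P,a_Q)$, with both tokens $t_\varepsilon$.*

PROOF. (a) Represent a state by the sequent of the remaining path types, placing in each gap as many tokens as the corresponding inequality has slack. Each step is then a rule read upwards. For the second claim, let $E$ be the product of the final antecedent.

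(c) Walk up a derivation through sequents

$$t_\delta^{\,i},\ P'[E_1],\ \Pi,\ Q'[E_2],\ t_\delta^{\,j}\ \Rightarrow_1\ v'[E],$$

where primes denote remainders and $\Pi$ contains none of $t_\delta,p_\delta,p'_\delta$. Stop when a path is exhausted. Until then, the counts prevent $P'[E_1]$ and $Q'[E_2]$ from entering an argument or a premise that derives a token. So every rule acts inside $\Pi$ or performs a step of one path.

A token $t_\delta$ can be derived only from a single $t_\delta$, which gives the inequality. A token $t_\varepsilon$ is either added at an end of $\Pi$ or derived from an initial or final part of $\Pi$. These are the steps of $w$. Let $E'$ be the product of the last $\Pi$. Induction down the branch gives $\Pi\Rightarrow_1w'[E']$ for each $\Pi$ and the corresponding remainder $w'$.

(b) Argue in the same way with the sequents $t_\varepsilon^{\,i},w'[p_\varepsilon\cdot p'_\varepsilon],t_\varepsilon^{\,j}\Rightarrow_1v'[E]$. □

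### 4.3 Sweeps and tests

The *levels* are $0,1,2,H-2,H-1,H$. A window is *negative* if $a>b$. It is *hard* if it is negative and in addition $b<2$ or $a>H-2$. Both properties are inherited downwards under $\sqsubseteq$.

Our paths consist of *sweeps*, numbered from $0$. Even sweeps go up from $0$ to $H$, and odd sweeps come down. Turning points belong to both adjacent sweeps. A walk on $\{0,\dots,H\}$ is read as a path by letting a step between $h$ and $h+1$ pass through $(h,h+1)$ on its way between $(h,h)$ and $(h+1,h+1)$. We use three kinds of upward sweep, and their reversals as downward sweeps.

- A *frame sweep* moves from $(h,h)$ to $(h,h')$ to $(h',h')$ for each pair of consecutive levels $h<h'$. We call $(h,h')$ a *slot*.
- A *strong sweep* is the walk $0\nearrow8\searrow3\nearrow14\searrow9\nearrow\cdots\nearrow6c+2\searrow6c-3\nearrow H$. It has $c$ *folds*, the $k$-th covering $[6k-3,6k+2]$.
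- A *weak sweep* walks to $3$, moves from $(3,3)$ through $(H-3,3)$ to $(H-3,H-3)$, and walks on to $H$.

The *frame* is the infinite path of frame sweeps, and $F$ denotes its first two sweeps. Let $\omega$ be the infinite path whose sweep $2z$ is strong for true $z$ and whose other sweeps are weak. It has no hard windows, and its negative windows lie in weak sweeps. Write $\omega_n$ for its first $n$ sweeps.

**Definition 11** *A* test of sweep $n$ *follows the frame up to a slot of sweep $n$, then only raises $a$ or lowers $b$, and ends in a negative window. It is* forbidden *if that window is hard, or if $n=2z$ with $z$ true. A type $Y$* fits *a test $\tau$ if $Y\Rightarrow_1\tau[E]$ for some $E$.*

### 4.4 Relays

A relay converts one sequence of sweeps into a longer one. It is a walk of points $(o,y)$, with *outer* coordinate $o$ and *inner* coordinate $y$. Its sweeps are those of $o$.

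For $0\le j,k\le c$, define $f_{jk}$ on the levels by

$$f_{jk}(h)=\begin{cases}h&(j=0)\\6j-3+h&(j>0)\end{cases}\ \ \text{for }h\le2,\qquad f_{jk}(h)=\begin{cases}h&(k=0)\\6k+2-(H-h)&(k>0)\end{cases}\ \ \text{for }h\ge H-2.$$

An upward sweep *of shape $f$* goes diagonally from $(0,f(0))$ to $(2,f(2))$. It then moves $o$ to $H-3$, moves $y$ to $f(H-2)$, moves $o$ to $H-2$, and goes diagonally to $(H,f(H))$.

A downward sweep of shape $f$ goes diagonally from $(H,f(H))$ to $(H-2,f(H-2))$. It then moves $o$ to $3$, moves $y$ to $f(2)$, moves $o$ to $2$, and goes diagonally to $(0,f(0))$.

The *relay for $\beta$* consists of the following sweeps for $z=0,1,2,\dots$ in turn.

1. If $\mu_\beta(z)=m>0$, there is a *group* of $2m+1$ sweeps, of shapes $f_{01},f_{11},f_{12},f_{22},\dots,f_{mm},f_{m0}$. If $z=\varphi(\beta+kz_0)$ for some $k\ge 0$, there is one *linked* sweep, in which $o=y$ follows the strong walk. Otherwise there is one upward sweep of shape $f_{00}$.
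2. There follows a downward sweep of shape $f_{00}$.

Put $\pi(n)=2z$ if sweep $n$ arises in item 1, and $\pi(n)=2z+1$ if it arises in item 2. Since $\mu_\beta(0)>0$, we have $\pi(n)<n$ for $n\ge1$. By (4), the linked sweeps are the sweeps $2z$ with $z=\beta+kz_0$, and for them $\pi(2z)=2\varphi(z)$.

The relay yields two eventually periodic paths: $P_\beta$ with windows $(o,y)$, and $Q_\beta$ with windows $(y,o)$. In each, a diagonal move is split so that the window first grows and then shrinks.

Let $\eta$ be the path $(0,0)\to(H,0)\to(0,H)\to(0,0)$, and let $\eta'$ be $(0,0)\to(0,H)\to(H,0)\to(0,0)$. The next two lemmas describe relays in the two cases of (3). Their proofs are in the appendix.

**Lemma 12 (Descent)** *Assume that the machine does not halt. Let $\tau$ be a forbidden test of sweep $n$, such that its last window is hard or sweep $n$ is linked for $\beta$. Let $P,Q$ be the first $n+3$ sweeps of $P_\beta,Q_\beta$. If $P[E_1],Y,Q[E_2]\Rightarrow_1\tau[E]$ under the conditions of Lemma 10(c), then $Y$ fits a forbidden test of some sweep $\le\pi(n)$.*

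**Lemma 13** *Assume that the machine halts, and let $N$ be large. Let $P,Q$ be initial parts of $P_\beta,Q_\beta$ that end at $(0,0)$ and cover all $z<N$. Then there is a complete schedule of $P\eta',\ \omega_{2N}\eta,\ Q\eta'$ in $\omega_{2N}\eta$.*

### 4.5 The network of a machine

We describe the inequalities together with *intended values*, which depend on a parameter $N\ge1$. The networks themselves will not depend on $N$.

*Relay networks.* For each $\beta$ and $\varepsilon$ there are two. One is for $P_\beta$, with tokens $(t_\delta,t_\varepsilon)$ and core $\kappa=p_\delta/p_\varepsilon$. The other is for $Q_\beta$, with tokens $(t_\varepsilon,t_\delta)$ and core $\kappa=p'_\varepsilon\backslash p'_\delta$.

Let $\sigma_0,\dots,\sigma_{n-1}$ be the steps of the preperiod and one period, the period starting with $\sigma_{n_0}$ at the window $(0,0)$. The inequalities are

$$\sigma_k[Z_{k+1}]\Rightarrow Z_k\ \ (k<n),\qquad Z_{n_0}\Rightarrow Z_n,\qquad Z_0\Rightarrow Z'\Rightarrow Z''.\tag{5}$$

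The intended $Z_n$ is given by $N$ periods followed by $\eta'$, with core $\kappa$. The intended $Z_k$ is $\sigma_k[Z_{k+1}]$. The intended $Z'$, $Z''$ and goal all equal $Z_0$. Let $O_{\beta\varepsilon}$ and $O'_{\beta\varepsilon}$ be the component sequences that Lemma 9 assigns to the two networks. All private atoms are chosen distinct.

*The main network.* Now let $\sigma_0,\dots,\sigma_{n-1}$ be the steps of $F$. For all $\varepsilon$ and $\beta$ we impose

$$Y^\varepsilon\Rightarrow\Phi^\varepsilon_0,\qquad\Phi^\varepsilon_k\Rightarrow\sigma_k[\Phi^\varepsilon_{k+1}]\ \ (k<n),\qquad\Phi^\varepsilon_n\Rightarrow\Phi^\varepsilon_0,\tag{6}$$

$$O_{\beta\varepsilon},Y^\varepsilon\Rightarrow J_{\beta\varepsilon},\qquad J_{\beta\varepsilon},O'_{\beta\varepsilon}\Rightarrow Y^\delta.\tag{7}$$

In (6) both tokens are $t_\varepsilon$. The intended $Y^\varepsilon$ and $\Phi_n^\varepsilon$ are given by $\omega_{2N}\eta$ and $F^N\eta$, with core $p_\varepsilon\cdot p'_\varepsilon$. The intended $\Phi^\varepsilon_k$ is $\sigma_k[\Phi^\varepsilon_{k+1}]$. The intended $J_{\beta\varepsilon}$ is $Z_0\cdot Y^\varepsilon$, with $Z_0$ from the network for $P_\beta$. The goal is $u\cdot u'$ for two new atoms.

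*Graphs.* Reading $Y\Rightarrow t\backslash Y'$ as $t,Y\Rightarrow Y'$, and likewise for $/$, every inequality above has the form (2) or its mirror image. A token in an antecedent is regarded as the component $(\{t\},t)$.

We insert copies of unknowns, joined by plain inequalities $Y\Rightarrow Y'$, until left and right nodes alternate and each datum $O,S,T$ affects only the edge it is meant for. No copies are inserted in $Z_0\Rightarrow Z'\Rightarrow Z''$.

*Remaining data.* Let $\bot_{ab}$ and $\top_{ab}$ be the paths from $(a,b)$ to $(0,0)$ through $(H,0)$ and through $(0,H)$, respectively. Consider a node with intended value $w[\kappa]$, where $w$ starts at $(a,b)$.

- Its bounds are $K=\bot_{ab}[\kappa]$ and $U=\top_{ab}[\kappa]$. For $Y^\varepsilon$, however, we take the *seed* $K=(\omega_{2z_0+2}\bot_{00})[\kappa]$.
- Its left pseudo-unit is $\lambda/\lambda$ if the first change of $a$ in $w$ raises it, and $\lambda\backslash\lambda$ otherwise. The right one is chosen symmetrically.
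- At a left node, $M=\bot_{0a}[E]$ with both tokens $\lambda$. Here $a$ is taken after the release of $S$, if the node has an $S$. In a relay network $E=\kappa/\kappa$. In the main network $E=u/p$, where $p$ is the leftmost atom of the core. At a right node, symmetrically, $M=\bot_{b0}[E]$ with both tokens $\rho$, where $E$ is $\kappa\backslash\kappa$ or $p'\backslash u'$ for the rightmost core atom $p'$.
- For $Z'$ and $Z''$ we instead let $M$ be the left pseudo-unit at a left node, and the right one at a right node.

A node with intended value $Z_0\cdot Y^\varepsilon$ takes the products of their bounds, the left-hand data of $Z_0$ and the right-hand data of $Y^\varepsilon$, with $E=u/p_\delta$ or $E=p'_\varepsilon\backslash u'$. The global data $U,e,e'$ are those of $Z_0$ in a relay network, and $u\cdot u'$, $u/u$, $u'\backslash u'$ in the main network. All of this is computable from the machine.

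### 4.6 Correctness

**Lemma 14** *If the machine halts, some selection for $\Sigma$ of the main network derives $u\cdot u'$ in $\mathsf L$.*

PROOF. We check that the intended values are solutions for large $N$, using Lemma 10(a). Note that a path can be scheduled in itself, that an inner path can wait at $(H,0)$ while the outer one moves freely, and that an outer path can wait at $(0,H)$ while the inner one moves freely.

These observations give all the bounds and all of (5). Since $\omega$ can be scheduled in the frame sweep by sweep, they also give (6). A pseudo-unit is absorbed at the first exchange of a token on its side.

For the outputs, note that an edge into a left node changes the right-hand data only by releasing $S_j$, and symmetrically. So the two types $M$ in an output match the value between them. Let both wait at $(H,0)$. Then that value and the path of the goal run independently to their ends, and the cores combine. In the main network the path of the goal has no steps. On the edges $Z_0\to Z'\to Z''$, one or both types $M$ are pseudo-units, and the value runs in step with the goal, which equals it.

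By Lemma 9(a), $O_{\beta\varepsilon}$ and $O'_{\beta\varepsilon}$ now have selections deriving their respective $Z_0$. With these selections, (7) follows from Lemma 13 and

$$p_\delta/p_\varepsilon,\ \ p_\varepsilon\cdot p'_\varepsilon,\ \ p'_\varepsilon\backslash p'_\delta\ \Rightarrow\ p_\delta\cdot p'_\delta.$$

Apply Lemma 9(a) to the main network. □

**Lemma 15** *If the machine does not halt, no selection for $\Sigma$ of the main network derives $u\cdot u'$ in $\mathsf L_1$.*

PROOF. Suppose one does. Lemma 9(b) gives types satisfying (6) and (7) in $\mathsf L_1$. Each $Y^\varepsilon$ lies above its seed and contains only the atoms $t_\varepsilon,p_\varepsilon,p'_\varepsilon$.

Apply Lemma 9(b) again to each of the two relay networks in $O_{\beta\varepsilon},Y^\varepsilon,O'_{\beta\varepsilon}\Rightarrow_1Y^\delta$. The output of the edge $Z'\to Z''$ lets us replace each selection by its $Z_0$. Unfolding (5) and using the lower bounds of the $Z_k$, we obtain

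$$P[E_1],\ Y^\varepsilon,\ Q[E_2]\ \Rightarrow_1\ Y^\delta\tag{8}$$

for all finite initial parts $P,Q$ of $P_\beta,Q_\beta$, with suitable $E_1,E_2$ as in Lemma 10(c).

*Some forbidden test is fitted.* By (6), $Y^\varepsilon\Rightarrow_1F^k[\Phi_0^\varepsilon]$ for every $k$. In a derivation, follow the branch whose succedents are the remainders of this path type. Weigh an antecedent by the total size of its members other than the atom $t_\varepsilon$. Going up, every rule decreases the weight, except those that add or split off a single $t_\varepsilon$, which preserve it.

For large $k$, some full copy of $F$ therefore uses only these exceptional rules. The antecedent has a member other than $t_\varepsilon$, by its $p_\varepsilon$-count, and $a$ rises to $H$ during the copy. So at the start of the copy the antecedent begins with $t_\varepsilon$. Instead of continuing along $F$, we may thus go to $(0,1)$ and shrink to the hard window $(1,0)$. Hence $Y^\varepsilon$ fits a forbidden test.

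*No forbidden test is fitted.* Choose $\delta$ and a forbidden test $\tau$ fitted by $Y^\delta$, with the least possible sweep number $n$.

Suppose $n\ge2z_0$. If the last window of $\tau$ is hard, take any $\beta$. Otherwise $n=2z$, and we take $\beta\equiv z\pmod{z_0}$, so that sweep $n$ is linked. By (8) and Lemma 12, $Y^\varepsilon$ fits a forbidden test of a sweep $\le\pi(n)<n$. This contradicts minimality.

So $n<2z_0$. The seed lies below $Y^\delta$, so it also fits $\tau$. This is excluded by Lemma 21 of the appendix. □

**Proof of Theorem 3.** Apply Lemma 7 to $\Sigma$ of the main network and the goal $u\cdot u'$. By Lemmas 14 and 15, the resulting problem has an interpolant iff the machine halts. □

## 5 Discussion

In the calculi of [6], basic types carry a preorder $\preceq$, and $b\Rightarrow b'$ is an axiom whenever $b\preceq b'$. A rich base logic supplies many more candidates for the type of a coordination, but this does not restore decidability.

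**Corollary 16** *Suppose $\preceq$ has a computable infinite sequence of pairwise incomparable basic types. Then the associative Lambek calculus with product, nonempty antecedents, subtyping by $\preceq$ and the rule $co$ is undecidable.*

PROOF. Use the chosen basic types as the atoms of Theorem 4. In the model of Lemma 2(c), give a basic type the value $\{0\}$ if it is equivalent to a chosen one. Otherwise give it $\mathbb Z$ if it is above a chosen one, and $\emptyset$ if it is not. This respects $\preceq$.

Along a rewriting of (1), the product of the values of the types in the string can only grow, and it is $\{0\}$ at both ends. So every type used has value $\{0\}$, and so has every cut formula in the Lambek steps. All basic types used are therefore equivalent to chosen ones. Replacing them by these gives a rewriting over $\mathsf L$. The converse is immediate. □

The hypothesis holds for feature logic with infinitely many atoms and for the propositional base logic of [2].

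With a single $conj$ there is no difficulty. One tries all factorisations $\Gamma,\Theta_1\ conj\ \Theta_2,\Delta$ and checks $\Gamma,\Theta_i,\Delta\Rightarrow A$ for both $i$, since the residual $\Gamma\backslash A/\Delta$ then serves as the common type. Theorem 4 shows that the corresponding test fails for double coordinations: each choice of conjuncts may give a derivable sentence while the coordinated sentence is underivable. It also shows that no computable function of the input bounds the size of the types a parser must guess.

The side condition on $co$ is essential to our reduction. If $conj$ may occur inside types and conjuncts may be hypothetical, the first coordination in (1) can be given the type $s/((C_1\backslash s)\cdot conj\cdot(C_2\backslash s))$ as soon as all $A_i\Rightarrow C_j$ hold. We make no claim about that system or about the lexical type $\forall X.(X\backslash X)/X$.

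Our proof also uses product throughout, whereas the calculi of [2] and [6] are product-free. Their decidability with $co$ remains open. Finally, the types are part of the input, so our theorems concern universal recognition and not recognition for a fixed lexicon.

## 6 Conclusion

In the Lambek calculus with product and nonempty antecedents, the existence of a common upper bound is decidable, but the existence of one below two given types is not. Double coordinations pose exactly this second problem. Consequently the coordination rule, with conjuncts as islands, has no complete terminating proof procedure over this calculus, whether basic types are atoms or feature terms.

## Appendix

### Proofs of the Lemmas of Section 3

SELECTIONS

**Lemma 17** *Let $\mathcal B$ be a nonempty set of types and $U$ a product, none of them containing the atom $y$. If $B/y\Rightarrow X\Rightarrow U/y$ for all $B\in\mathcal B$, there is a $Z$ with $\mathcal B\Rightarrow Z\Rightarrow U$ and $Z/y\Rightarrow X$.*

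PROOF. Take $X'$ of least size with $B/y\Rightarrow X'\Rightarrow X$ for all $B$. It is simple. By the $y$-count, a derivation of $X',y\Rightarrow U$ cannot end in $\cdot R$. So $X'=Z/V$ with $y\Rightarrow V$ and $Z\Rightarrow U$. By Lemma 2(b), $V$ is simple and $Z=Z_1\cdot Z_2$.

For each $B$ we have $B/y,y\Rightarrow Z$. Hence $B\Rightarrow Z$ or $B/y\Rightarrow Z_1$. In the first case $Z$ does not contain $y$, by Lemma 2(c), and in the second it does. So the same case holds for all $B$.

Now consider the last rules of derivations of $B/y,V\Rightarrow Z$.

- If all are $\backslash L$, then $V=V_1\backslash V_2$ and $B/y\Rightarrow V_1\Rightarrow X'$ for all $B$, against minimality.
- If one is $\cdot R$, then $V\Rightarrow Z_2$ and the second case holds. So $B/y\Rightarrow Z_1\Rightarrow X'$ for all $B$, again against minimality.

So one is $/L$. Then $V\Rightarrow y$ and the first case holds, which gives $\mathcal B\Rightarrow Z$ and $Z/y\Rightarrow X'$. □

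**Lemma 18** *Let $\mathcal A,\mathcal B$ be nonempty sets of simple types such that no derivation with antecedent $A,B$, for $A\in\mathcal A$ and $B\in\mathcal B$, ends in a left rule. Suppose $A\cdot B\Rightarrow X\Rightarrow U\cdot U'$ for all such $A,B$. Then there are $W,W'$ with $\mathcal A\Rightarrow W\Rightarrow U$, $\mathcal B\Rightarrow W'\Rightarrow U'$ and $W,W'\Rightarrow X$.*

PROOF. If all pairs $A,B$ derive a product $Z_1\cdot Z_2$, then $\mathcal A\Rightarrow Z_1$ and $\mathcal B\Rightarrow Z_2$. As $X$ is a product, there are thus $W,W'$ with $\mathcal A\Rightarrow W$, $\mathcal B\Rightarrow W'$ and $W,W'\Rightarrow X$. Choose them of least total size. Both are simple.

If a derivation of $W,W'\Rightarrow U\cdot U'$ ends in $\cdot R$, we are done. Otherwise, by symmetry, $W=Z/V$ with $W'\Rightarrow V$ and $Z\Rightarrow U\cdot U'$. Then $V$ is simple, $Z=Z_1\cdot Z_2$ and $\mathcal A\Rightarrow Z_1$.

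Since $\mathcal B\Rightarrow V$, no derivation of $A,V\Rightarrow Z$ ends in $/L$. If one ends in $\cdot R$, then $V\Rightarrow Z_2$, so $\mathcal A\Rightarrow Z_1\Rightarrow W$. If all end in $\backslash L$, then $V=V_1\backslash V_2$ and $\mathcal A\Rightarrow V_1\Rightarrow W$. Both contradict minimality. □

**Proof of Lemma 7.** With new atoms $g,y_1,\dots,y_m$, put

$$\langle\,\rangle=g,\qquad\langle B_k,\dots,B_m\rangle=(B_k\cdot\langle B_{k+1},\dots,B_m\rangle)/y_k.$$

The lower bounds are all $\langle B_1,\dots,B_m\rangle$ with $B_k\in\mathcal A_k$. The upper bounds are $C_1=\langle U_1,\dots,U_m\rangle$ and $C_2=(G\cdot g)/(y_1\cdots y_m)$.

For (a), take $\langle W_1,\dots,W_m\rangle$. For (b), apply Lemmas 17 and 18 alternately to an interpolant $X$ and the bound $C_1$. Lemma 18 applies because each $\langle B_{k+1},\dots,B_m\rangle$ is an atom or a right division with $g$-count $1$, while the alternatives do not contain $g$. We obtain a selection with $\langle W_1,\dots,W_m\rangle\Rightarrow X\Rightarrow C_2$. By Lemma 2(c) the $W_k$ contain none of the new atoms. Erasing these atoms gives $W_1,\dots,W_m\Rightarrow_1G$. □

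NETWORKS

The next lemma shows how a pair $r,\ r\backslash M$ fixes the end of an argument.

**Lemma 19** *Let $Z,V$ have $r$-count $1$, and let $r$ occur in none of $\Gamma,\Theta,\Delta,G,D,M,S,T$. Put $B=(S\backslash(D\cdot(r\cdot(r\backslash M))))/T$, where any of $D,S,T$ may be absent. If $\Gamma,Z/V,\Theta,B,\Delta\Rightarrow_1G$, then*

$$\Theta\Rightarrow_1(V/(D\cdot r))\cdot S\qquad\text{and}\qquad\Gamma,(Z\cdot(r\backslash M))/T,\Delta\Rightarrow_1G.$$

PROOF. Follow $Z/V$ upwards to the rule in which it is principal. Its argument has $r$-count $1$, so it contains the formula $r$ that arises from $B$. Along this branch, therefore, $Z/V$ is never separated from the descendant of $B$ that contains this $r$. Call the factor from $Z/V$ to that descendant the *span*.

Every rule on the branch is of one of three kinds.

1. Its principal formula and argument lie strictly inside the span.
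2. It decomposes the last member of the span. An argument for $T$ lies outside the span, and an argument for $S$ is a final part of its interior.
3. It leaves the span intact.

Once $r$ and $r\backslash M$ are separate formulae, the $r$-count keeps them adjacent, unless $r\backslash M$ becomes principal. In that event the span ends the antecedent of a premise with succedent $r$, and by the count it stays in that position. In either case the argument of $Z/V$ cannot extend beyond $r$. So it is exactly the rest of the span.

To derive the first sequent, start from the premise for this argument and apply the rules of the first kind. Use $/R$ where $D$ and $r$ are joined, and $\cdot R$ where $S$ is consumed.

To derive the second, keep the rules of the third kind and the rule for $T$. Replace the span by $(Z\cdot(r\backslash M))/T$ while $T$ is present, then by $Z\cdot(r\backslash M)$, and by $Z$ once $r\backslash M$ has been split off. □

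**Proof of Lemma 9.** The private atoms are $x,l,r,q,q'$ and an atom $a_i$ for each node. A fixed simple type $A$ stands for the component $(\{A\},A)$, and a fixed product for the sequence of its factors. Let $D_i=K_i$, unless $O_i$ is present, in which case $D_i=K_j$ for the edge $j\to i$.

For a left node $i$, let $W_i$ denote the component with

$$\text{alternatives }\ x\ \text{ and }\ (K_i\cdot r)/(x\backslash(U_i\cdot r)),\qquad\text{bound }\ (U_i\cdot r)/(x\backslash(K_i\cdot r)).$$

The *block* of $i$ is the sequence

$$B_i,\ \ W_i,\ \ x\backslash e_i,\ \ O_i,\ \ d_i,$$

where

$$B_i=((M_i/l)\cdot l)/S_i,\qquad d_i=a_i\cdot\Big(a_i\backslash\big(D_i\cdot r\cdot((B_i\cdot U_i\cdot r)\backslash(q\backslash q))\big)\Big).$$

The block of a right node $j$ is the mirror image, with $l$ and $r$ exchanged and with $q',e'_j$ in place of $q,e_j$. In particular it ends with $B_j=S_j\backslash(r\cdot(r\backslash M_j))$. The sequence $\Sigma(\mathcal N)$ is

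$$e/q,\ \ q,\ \ \text{left blocks},\ \ \textit{control},\ \ \text{right blocks},\ \ q',\ \ q'\backslash e'.$$

For each edge $j\to i$ into a left node, the control has the alternative

$$d_i\backslash(I/d_j),\qquad\text{where }I=T_i\backslash((e_j/l)\cdot l\cdot D_j).$$

For the other edges it has the mirror images. Its bound is $\Gamma_0\backslash U/\Delta_0$, where $\Gamma_0$ and $\Delta_0$ are products of one alternative from each component on its left and on its right.

*(a)* For a left node select $W_i=(Y_i\cdot r)/(x\backslash(Y_i\cdot r))$, and for a right node the mirror image. Then every left block derives $q\backslash q$, and $d_i,q\backslash q\Rightarrow d_i$. The same holds on the right.

Put the alternative for an edge $j\to i$ in place of the control, say with $i$ a left node. The blocks between those of $i$ and $j$ are absorbed by $d_i$ and $d_j$, which the alternative consumes. The material outside these two blocks reduces to $e$ and $e'$. Between $e$ and $e'$ there remains

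$$B_i,\ W_i,\ x\backslash e_i,\ O_i,\ I,\ O_j,\ e'_j/x,\ W_j,\ B_j.\tag{9}$$

The factor from $I$ to $W_j$ derives $T_i\backslash Y_j$. By the edge inequality, the factor from $O_i$ to $B_j$ then derives $Y_i\cdot r\cdot(r\backslash M_j)$. Applying $W_i$ shows that (9) derives the output of the edge, and hence $G$.

So every alternative of the control derives $\Gamma_1\backslash G/\Delta_1$, where $\Gamma_1,\Delta_1$ are the products of the types selected on its two sides. Select this residual for the control. By monotonicity it is below the bound.

*(b)* Write $W_i$ also for the selected type, and let $i$ be a left node. Then $W_i$ is simple, and $W_i,\,x\backslash(K_i\cdot r)\Rightarrow U_i\cdot r$ in $\mathsf L$. The last rule is not $\cdot R$, by the $x$-count. It is not $\backslash L$, since the second alternative would then derive the atom $x$. Hence $W_i=Z_i/V_i$ with

$$x\backslash(K_i\cdot r)\Rightarrow V_i,\qquad Z_i\Rightarrow U_i\cdot r,\qquad x,V_i\Rightarrow Z_i,$$

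the last because $x\Rightarrow W_i$. Let $^\circ$ denote erasure of $x,l,r$, and put $Y_i=Z_i^\circ$. Then $K_i\Rightarrow_1V_i^\circ\Rightarrow_1Y_i$. By Lemma 2(c), $W_i$ contains only $x$, $r$ and atoms of $K_i,U_i$, and the selections for the $O_i$ contain no private atom of $\mathcal N$. Right nodes are treated symmetrically.

Fix an edge $j\to i$, say into a left node. By cut, replace the control by the alternative for this edge, and the fixed components by their types. We remove the other blocks in two steps, using Lemma 2(d).

First, $a_i$ occurs twice in the block's $d_i$ and twice in the control's copy of $d_i$. The latter two occurrences lie in different factors of a product introduced by $\cdot R$, so they are not linked to each other. Hence the first letter of the block's $[d_i]$ is linked to the last letter of the control's $[d_i]^{-1}$. All letters in between are linked among themselves. Erase them and this link, and do the same on the right. This removes $d_i,d_j$ and the inner blocks, and turns the control into $I$.

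Second, take a derivation of the resulting sequent. The word of each outer left block ends in $q^{-1}q$. The argument of $q\backslash q$ consists of formulae to its left, and formulae containing $q$ keep their order throughout the derivation. So each such $q^{-1}$ is linked to an earlier $q$. By induction from the left, it is linked to the nearest one. These links enclose all other letters of the outer left blocks. Erase those letters and all occurrences of $q$, do the same on the right, and delete $e,e'$.

We conclude that $\Gamma$, the string (9) and $\Delta$ together derive $G'$ in $\mathsf L_1$. Now $r$ occurs only in $W_i$ and $B_j$. Lemma 19 gives

$$x\backslash e_i,O_i,I,O_j,e_j'/x,W_j\Rightarrow_1(V_i/r)\cdot S_j,\qquad\Gamma,B_i,Z_i,r\backslash M_j,\Delta\Rightarrow_1G'.$$

In the first sequent $l$ occurs only in $I$ and $W_j$. The mirror image of Lemma 19 turns it into

$$x\backslash e_i,\ O_i,\ T_i\backslash((e_j/l)\cdot Z_j)\Rightarrow_1(V_i/r)\cdot S_j.$$

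Erase $x,l,r$, delete the pseudo-units and use $V_i^\circ\Rightarrow_1Y_i$. This yields the edge inequality. The same erasure in the second sequent yields the claim about the output. □

### Proofs of the Lemmas of Section 4

DESCENT

**Lemma 20** *Let $o_1,o_2$ start at $0$ and move by unit steps through sweeps between $0$ and $H$, meeting $0$ and $H$ only at turning points. Suppose their moves are interleaved with a test $\tau$ so that $(o_1,o_2)\sqsubseteq(a_\tau,b_\tau)$ at all times. Then, up to and including the first moment at which $(o_1,o_2)$ is hard, the following holds while $\tau$ is in sweep $n$. Each $o_i$ is in sweep $n$, or else $\tau$ has reached the last slot of that sweep and $o_i$ is in sweep $n+1$ within distance $2$ of its start.*

PROOF. Assume inductively that all three begin sweep $n$ together, and by symmetry that it goes up. Before $\tau$ reaches $(H-1,H)$ we have $o_2<H$, and $o_1=H$ would make the pair hard. So neither coordinate passes its turning point.

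Afterwards $o_1\ge H-1$, and the pair becomes hard if $o_2$ is at most $H-2$. When $\tau$ reaches $(H,H)$, we have $o_1=H$, and so $o_2=H$ unless the pair is hard. Thus all three begin sweep $n+1$ together. □

Note that a test which has reached the last slot of its final sweep ends in a hard window.

**Lemma 21** *A seed fits no forbidden test of a sweep $n<2z_0$.*

PROOF. Otherwise Lemma 10(b) gives a schedule of the seed's path in such a test $\tau$. Apply Lemma 20 to the two coordinates of the seed. Its first $2z_0+2$ sweeps have no hard window, so it does not get beyond sweep $n+1$, and it is $\tau$ that is exhausted.

At that moment the seed's window is negative and not hard. So the last window of $\tau$ is not hard either. Hence the seed is in sweep $n$, and $n=2z$ with $z$ true. But this sweep of $\omega$ is strong and has no negative window. □

**Proof of Lemma 12.** Give linked sweeps the shape $f_{00}$. By inspection, the windows $(o_P,y_P)$ of $P$ and $(y_Q,o_Q)$ of $Q$ in a sweep of shape $f$ satisfy, for every level $h$,

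$$o_P\ge h\ \text{ implies }\ y_P\ge f(h),\qquad o_Q\le h\ \text{ implies }\ y_Q\le f(h).\tag{10}$$

All shapes used are strictly increasing. The shapes of consecutive sweeps agree on the three levels at their common end.

Take the interleaving and the path $w=(y_P,y_Q)$ from Lemma 10(c). Stop at the first moment when $(o_P,o_Q)$ is hard, or at the end if there is no such moment. By Lemma 20, neither $P$ nor $Q$ is exhausted by then. Also, while $\tau$ is in sweep $m$, (10) holds for both paths with the shape $f$ of sweep $m$. Thus, for levels $h,h'$,

$$(o_P,o_Q)\sqsubseteq(h,h')\quad\text{implies}\quad(y_P,y_Q)\sqsubseteq(f(h),f(h')).\tag{11}$$

This lets us schedule $w$ in the frame, with the frame in sweep $\pi(m)$ while $\tau$ is in sweep $m$. The frame rests at a slot and changes slots when $\tau$ does, with one exception. In a group, it stays at $(2,H-2)$ from the middle slot of the first sweep to the middle slot of the last. Whenever the frame changes slots, $\tau$ is at a window $(h,h)$ with $f(h)=h$, so (11) permits the change.

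Suppose we stopped because $(o_P,o_Q)$ is hard, with $\tau$ in sweep $m\le n$. There is a hard pair of levels $(h+1,h)$ above $(o_P,o_Q)$, so by (11) the window of $w$ is negative. If $f=f_{00}$, it is hard. Otherwise sweep $m$ belongs to a group, and $\pi(m)=2z$ for a multiple $z$ of $\nu$. This $z$ is true by (3).

In the remaining case $\tau$ is exhausted and its last window is not hard. Then $n=2z$ is linked and $z$ is true. By Lemma 20 both $P$ and $Q$ are in sweep $n$, where $y_P\ge o_P$ and $y_Q\le o_Q$. So the window of $w$ is negative. Moreover $\pi(n)=2\varphi(z)$, and $\varphi(z)$ is true.

In either case, let the frame shrink from its slot to the current window of $w$. This produces a forbidden test of a sweep $\le\pi(n)$, and $Y$ fits it by Lemma 10(a) and cut. □

THE HALTING CASE

**Proof of Lemma 13.** Call the two copies of $\omega$ the *inner* and the *outer* path. We first schedule $P_\beta,\omega,Q_\beta$ in $\omega$ for arbitrarily many sweeps. A state is *aligned* if the outer path, $P$, the inner path and $Q$ are at $(o,o)$, $(o,y)$, $(y,y)$ and $(y,o)$.

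An upward diagonal move leads from one aligned state to the next as follows. The outer window grows, then $Q$, the inner path and $P$ each grow and shrink, in this order, and finally the outer window shrinks. A step of $o$ alone is done in the same way without the inner path. Downward moves are symmetric. It remains to cross the middle of each sweep. For now, pretend that inner sweeps belonging to groups are strong.

*Unlinked sweeps.* Take an upward sweep of shape $f$, aligned at $(2,f(2))$. Move $P$ to $(H-3,f(2))$. The outer path can now run to its last visit to $(H-3,H-3)$ in this sweep. Move $Q$ to $(f(H-2),H-3)$.

The inner path now has the room $(f(2),f(H-2))$, within which it advances to height $f(H-2)$. In the last sweep of a group, this room contains all unused folds. Move $P$ to $(H-3,f(H-2))$, and the state is aligned again. Downward sweeps are symmetric.

*Linked sweeps.* The outer sweep is $2z$ and the inner one is $2\varphi(z)$, so both are strong or both are weak. If they are strong, use diagonal moves. If they are weak, start from the state aligned at $(3,3)$ and proceed as follows:

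1. the inner path moves to $(H-3,3)$;
2. $P$ runs through all its folds to $(H-3,H-3)$;
3. the outer path moves to $(H-3,H-3)$;
4. $Q$ runs through all its folds to $(H-3,H-3)$;
5. the inner path moves to $(H-3,H-3)$.

A weak sweep can be scheduled in a strong one by waiting at $(H-3,3)$ during the folds. So the pretence about groups can be dropped.

Now let $z$ be a false multiple of $\nu$, which exists by (3). Take $N$ so large that, for every $\beta$, the group for $z$ ends before outer sweep $2N$. Follow the above schedule through the first sweep of this group. Then $P$ is at $(H,8)$ and the inner path waits at $(H-3,3)$. So $Q$ can perform its next sweep alone, arriving at $(3,0)$.

At this point $(a_P,b_Q)=(H,0)$, and the outer path is unconstrained. Let it finish $\omega_{2N}$ and follow $\eta$ as far as $(0,H)$, where it constrains nothing. Let $P$ catch up with $Q$. Continue the schedule without the outer path until the inner path has completed $\omega_{2N}$.

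The inner path then moves to $(H,0)$ and waits while $P$ and $Q$ run on to the window $(H,0)$ of $\eta'$. Now the inner path can finish. After it, $P$ and $Q$ finish, and finally the outer path does. □
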